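\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\W}{\mathcal{W}_2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sk}{skew}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Cohomological Obstructions to Regular Counterfactuals:\\
Partial Regularity and Tearing of Wasserstein Barycenters and Sheaf Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

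\begin{document}
\maketitle

\begin{abstract}
A causal model whose mechanisms disagree can be reconciled by minimizing a sum of squared Wasserstein distances over the edges of its graph, with some nodes clamped to data. We determine on which graphs this equilibrium must be regular outside a small set. If the latent nodes span a forest ($H^1=0$) and the data have $C^{k,\alpha}$ densities, then the equilibrium is unique and all its transport maps are $C^{k+1,\alpha}$ diffeomorphisms outside closed null sets. This holds for arbitrary smooth invertible mechanisms between closed Riemannian manifolds. If the latent nodes contain a cycle, there are rotations of the circle for which the equilibrium lives on Cantor sets.

For a star graph we obtain a partial regularity theorem for Wasserstein barycenters and for quadratic multi-marginal optimal transport. We also show that Caffarelli's full regularity theorem fails for these problems. In every dimension $d\ge2$, the barycenter of three positive analytic densities can have a hole, and all three maps onto it are then discontinuous. The main tool is a local regularity theorem for any number of marginals and any smooth cost.
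\end{abstract}

\section{Introduction and Motivating Example}

A generative causal model attaches a mechanism to each edge of a graph. These mechanisms need not agree with one another or with the data. Wu, Xie and Li \cite{WXL} regard such a model as a sheaf of Wasserstein spaces and reconcile it by minimizing a Dirichlet energy. Their thesis is that, without entropic regularization, nontrivial first cohomology makes the model \emph{tear}. They discuss this for the gradient flow. We study the object that the flow is meant to compute. If the data are smooth, how smooth are the minimizer and the transport maps that serve as its counterfactuals?

Consider first one latent node joined to several data sources by identity mechanisms. The minimizer is the Wasserstein barycenter of the sources. For two smooth positive densities on a torus, Caffarelli's theory shows that it is smooth. For three, the optimality conditions become an obstacle problem for a \emph{system} of Monge--Amp\`ere equations, to which the scalar theory does not apply. Consider next the triangle $A\to B\to C$, $A\to C$ of \cite{WXL}, with all three nodes latent and a data source attached to one of them. A particle carried around the triangle need not return to its starting point. A singularity can therefore be copied infinitely often.

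These examples exhibit the two possible behaviors. If no cycle consists entirely of latent nodes, the singularities are confined to closed null sets (Theorem~\ref{thm:forest}, and Corollary~\ref{cor:bary} for Euclidean barycenters). They do occur, already with three sources and no cycle at all (Theorem~\ref{thm:tear}). If a latent cycle exists, they can be dense (Theorem~\ref{thm:cycle}). Thus cohomology is not needed for an equilibrium to tear, but it decides whether the tears must stay confined. We use no result of \cite{WXL}.

\section{Related Work}

\textbf{Wasserstein Energies on Graphs.}
The energy of \cite{WXL} is a nonlinear version of the sheaf Dirichlet energy of Hansen and Ghrist \cite{HG}. With identity mechanisms and clamped nodes it is Wasserstein propagation \cite{SRGB}. For stars, uniqueness, the existence of transport maps and absolute continuity were proved by Gangbo and \'Swi\k{e}ch \cite{GS} and Agueh and Carlier \cite{AC}, and on manifolds by Kim and Pass \cite{KP}. Our uniqueness argument is of the type surveyed in \cite{Pass}. Carlier, Eichinger and Kroshnin \cite{CEK} prove smoothness of barycenters after adding an entropy penalty. For three or more general smooth marginals in dimension $d\ge2$, without a penalty, we know of no earlier theorem giving smoothness on any open set.

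\textbf{Regularity with Two Marginals.}
Caffarelli \cite{Caf} proved regularity for convex targets; see \cite{CE} for the torus. Partial regularity is due to Figalli and Kim \cite{FK} and, for general costs, to De Philippis and Figalli \cite{DF}. These proofs use comparison principles for a single equation. Goldman and Otto \cite{GO} found a variational proof through excess decay and Campanato iteration, extended to general costs in \cite{OPR}. We follow their outline and use the blow-up method of Evans and Gariepy \cite{EG}. The step that accommodates many marginals is a compactness argument based on the dual inequality. Its comparison plan needs only approximately correct marginals and no boundary matching.

\textbf{Counterexamples.}
Santambrogio and Wang \cite{SW} showed that a barycenter of two measures with convex supports can have nonconvex support. With two marginals, however, the maps onto the barycenter remain regular in the interior. Lim \cite{Lim} showed that contact sets of three mutually conjugate convex functions need not be maximal monotone. This is the convex-analytic phenomenon behind our holes. Passing from singular to smooth data by stability is a device of Caffarelli \cite{Caf} and Loeper \cite{Loe}. Our Cantor sets are modeled on those of Aubry--Mather theory \cite{AL}.

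\section{Mathematical Preliminaries}

\subsection{The Clamped Causal Sheaf}

Let $\G$ be a finite connected directed acyclic graph with at least one edge. The words \emph{cycle}, \emph{tree} and \emph{forest} refer to the underlying undirected graph. The nodes are divided into a nonempty set $\Obs$ of \emph{clamped} nodes, whose laws are given, and a set $\Lat$ of \emph{latent} nodes. Write $\G_\Lat$ for the subgraph induced by $\Lat$. It is a forest exactly when $H^1(\G_\Lat;\R)=0$.

Each node has a state space $\M_v$. Each edge $u\to v$ has a mechanism $\Phi_{uv}:\M_u\to\M_v$ and a weight $\omega_{uv}>0$. An \emph{equilibrium} is a minimizer, over the latent laws, of
\begin{equation}\label{eq:energy}
\mathcal E(\boldsymbol\mu)=\frac12\sum_{u\to v}\omega_{uv}\,\W^2(\Phi_{uv\#}\mu_u,\mu_v).
\end{equation}
Up to a constant factor, this is the energy of \cite{WXL} with zero regularization. A \emph{counterfactual coupling} on $u\to v$ is an optimal coupling of $\mu_u$ and $\mu_v$ for the cost
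\[
c_{uv}(z_u,z_v)=\tfrac12\omega_{uv}\dist^2(\Phi_{uv}(z_u),z_v).
\]

\subsection{Regularity Assumptions}

Fix an integer $k\ge0$ and $\alpha\in(0,1)$.

\begin{assumption}[State Spaces, Mechanisms and Data]\label{ass}
\leavevmode
\begin{enumerate}
\item Each $\M_v$ is a closed connected smooth Riemannian manifold of dimension $d$, and each $\Phi_{uv}$ is a smooth diffeomorphism.
\item Each clamped law $\mu_o$ is concentrated on an open set $\Omega_o$, where it has a positive $C^{k,\alpha}_{\rm loc}$ density.
\end{enumerate}
\end{assumption}

Equilibria exist by compactness. We assume nothing about curvature or the shape of $\Omega_o$.

\begin{definition}[Partial Regularity]
An equilibrium is \emph{partially regular} if for every edge $u\to v$ there are open sets $U\subset\M_u$ and $U'\subset\M_v$ such that:
\begin{enumerate}
\item $\mu_u(U)=\mu_v(U')=1$, and the two laws have positive $C^{k,\alpha}_{\rm loc}$ densities on these sets;
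\item the counterfactual coupling is unique and is induced by a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism $U\to U'$.
\end{enumerate}
\end{definition}

\subsection{Tools from Transport and Elliptic Theory}

We use the following standard facts. Throughout, $B_r$ is the open ball of radius $r$ about $0\in\R^d$.

\begin{itemize}
\item[(F1)] \emph{Duality} \cite{Kel,Pass}. For a Lipschitz cost $c$ on a product of compact manifolds with prescribed marginals, there are continuous $u_i$ such that $c=\sum_i u_i$ on the support of every optimal plan and $u_i(x_i)=\min_{(x_j)_{j\ne i}}\{c(x)-\sum_{j\ne i}u_j(x_j)\}$.

\item[(F2)] \emph{Squared distance} \cite{CMS}. On a closed manifold, $\frac12\dist^2(\cdot,b)$ is semiconcave in charts, uniformly in $b$. If it has gradient $p$ at $a$, then $b=\exp_a(-p)$ and the minimizing geodesic is unique. If $a$ is a cut point of $b$, its symmetric second difference quotients at $a$, in normal coordinates, are unbounded below. Off the cut locus, $\dist^2$ is smooth and has invertible mixed Hessian.

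\item[(F3)] \emph{Semiconcave functions} have second-order Taylor expansions almost everywhere. If uniformly semiconcave functions tend to $0$ in $L^2(B_r)$, their gradients tend to $0$ in $L^\infty(B_{r'})$ for $r'<r$.

\item[(F4)] \emph{Euclidean barycenters} \cite{AC}. Let $\mu_1,\dots,\mu_m$ be absolutely continuous laws on $\R^d$ with finite second moments, and let $\lambda_i>0$ sum to $1$. Then $\sum_i\lambda_i\W^2(\mu_i,\cdot)$ has a unique minimizer $\bar\mu$. There are convex $\phi_i:\R^d\to\R$ such that $\nabla\phi_i^*$ is the optimal map from $\mu_i$ to $\bar\mu$, and
\begin{equation}\label{eq:slack}
\mathsf s(y):=\tfrac12|y|^2-\sum_i\lambda_i\phi_i(y)\ge0,\qquad \mathsf s=0\text{ on }\supp\bar\mu .
\end{equation}

\item[(F5)] \emph{Elliptic estimates} \cite{GM}. Suppose $\mathsf M$ satisfies the Legendre--Hadamard condition $\langle\mathsf M(\tau\otimes\xi),\tau\otimes\xi\rangle\ge\lambda|\tau|^2|\xi|^2$ with $\lambda>0$. If $\mathsf M,b\in C^{l-1,\alpha}$, then solutions of $\dv(\mathsf M D\zeta)=\dv b$ satisfy interior $C^{l,\alpha}$ estimates in terms of $\|\zeta\|_{L^2}+\|b\|_{C^{l-1,\alpha}}$. For constant $\mathsf M$ and $b=0$, this includes distributional solutions in $L^2$.

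\item[(F6)] \emph{Campanato's criterion} \cite{Cam}. If $\inf_{\ell\text{ affine}}\int_{p+B_\rho}|T-\ell|^2\le C\rho^{d+2+2\alpha}$ for all $p$ near $0$ and all small $\rho$, then $T$ is $C^{1,\alpha}$ near $0$.
\end{itemize}

\section{Linearization and Local Regularity for Many Marginals}

This section does not use the graph. Let $\gamma$ be a probability measure on a product of $m\ge2$ manifolds of dimension $d$, and put $\Gamma=\supp\gamma$.

\begin{definition}[Nondegenerate Contact Point]
A point of $\Gamma$ is a \emph{nondegenerate contact point} if, in charts centered at its components, the following hold.
\begin{itemize}
\item[(H1)] Near $0$, each marginal of $\gamma$ has a positive $C^{k,\alpha}$ density $f_j$.
\item[(H2)] Near $0$, there are a smooth function $c$ and semiconcave functions $u_j$ such that $g(x)=c(x)-\sum_ju_j(x_j)$ is nonnegative and vanishes on $\Gamma$.
\item[(H3)] Each $u_j$ has a second-order expansion at $0$. No nonzero vector $(\xi_1,\dots,\xi_m)$ in the kernel of $Q_0=D^2g(0)$ has a component $\xi_j=0$.
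\item[(H4)] If $x^n\in\Gamma$ and $x^n_j\to0$ for some $j$, then $x^n\to0$.
\end{itemize}
\end{definition}

Fix such a point. By (H4), we may restrict $\gamma$ to a product of small closed coordinate balls without changing its marginals near $0$. Write $\one\xi=(\xi,\dots,\xi)$ and $V=\{h\in(\R^d)^m:h_1=0\}$.

\subsection{The Tangent Plane and the Linearized Operator}

\begin{lemma}[Tangent Plane]\label{lem:plane}
After a linear change of coordinates in each factor, $\ker Q_0=\{\one\xi:\xi\in\R^d\}$. In these coordinates $Q_0$ is positive definite on $V$, and
\begin{equation}\label{eq:tangent}
|x-\one x_1|=o\big(\min_j|x_j|\big)\qquad\text{for }x\in\Gamma,\ \min_j|x_j|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $g$ is minimal at $0$, we have $Q_0\ge0$ and $g(x)=\frac12\langle Q_0x,x\rangle+o(|x|^2)$. Hence $\dist(x,\ker Q_0)=o(|x|)$ on $\Gamma$. With (H3) and (H4), this gives $|x|\le C|x_j|$ for $x\in\Gamma$ with $x_j$ small. By (H1), for each $\xi$ and small $t>0$ there is $x(t)\in\Gamma$ with $x_1(t)=t\xi$. A limit point of $x(t)/t$ lies in $\ker Q_0$ and has first component $\xi$. So the kernel has dimension $d$ and projects isomorphically onto every factor. The claims follow.
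\end{proof}

For a symmetric matrix $Q$ on $(\R^d)^m$ and a map $\zeta:\R^d\to V$, define the linear map $\mathsf A_Q$ by
\begin{equation}\label{eq:op}
\mathsf A_QD\zeta=\big(\sk D(Q\zeta)_j,\ \dv\zeta_j\big)_{j=2}^m ,
\end{equation}
where $\sk$ denotes the antisymmetric part of a matrix.

\begin{lemma}[Ellipticity]\label{lem:ell}
If $Q$ is positive definite on $V$, then $\mathsf A_Q^\top\mathsf A_Q$ satisfies the Legendre--Hadamard condition, uniformly on compact sets of such $Q$.
\end{lemma}

\begin{proof}
Suppose $\mathsf A_Q(\tau\otimes\xi)=0$ with $\tau\in V$ and $\xi\ne0$. For $j\ge2$, the vector $(Q\tau)_j$ is parallel to $\xi$, while $\tau_j$ is orthogonal to $\xi$. Thus $\langle Q\tau,\tau\rangle=0$ and $\tau=0$. Compactness gives the uniform bound.
\end{proof}

\subsection{Improvement of Flatness}

A \emph{frame} $F=(a,A,r)$ consists of a point $a\in(\R^d)^m$, invertible matrices $A_1=I,A_2,\dots,A_m$, and a radius $r>0$. It defines coordinates $z$ by $x_j=a_j+rA_jz_j$. Let $\gamma_F$ be $r^{-d}\gamma$ written in these coordinates. Define the displacement and the \emph{excess} by
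\[
h=z-\one z_1\in V,\qquad E(F)^2=\int_{\{|z_1|<1\}}|h|^2\,d\gamma_F .
\]
Call $F$ \emph{localized} if $|h|\le\frac1{20}$ at every point of $\supp\gamma_F$ with $\min_j|z_j|<1$.

Put $C_{jl}=A_j^\top D^2_{jl}c(a)A_l$. Split $\sum_lC_{jl}=H_j+S_j$ into its symmetric and antisymmetric parts, and set
\[
Q=Q(F)=(C_{jl})-\operatorname{diag}(H_1,\dots,H_m),\qquad\text{so that}\quad (Q\one\xi)_j=S_j\xi .
\]
For $a=0$ and $A_j=I$ we have $Q=Q_0$, because $Q_0\one\xi=0$. Call $F$ \emph{admissible} if $|a|$, $|A_j-I|$ and $r$ are at most $\delta_0$. We fix $\delta_0<1$ so small that, for admissible frames, (H1) and (H2) apply for $z\in B_2^m$ and $Q$ is uniformly positive definite on $V$.

\begin{lemma}[Improvement of Flatness]\label{lem:decay}
There are $\theta\in(0,\frac14]$ and $M\ge1$ with the following property. Let $F=(a,A,r)$ be admissible and localized, with $\eps:=\max\{E(F),Mr^\alpha\}\le1/M$. Then there is a localized frame $F'=(a',A',\theta r)$ with
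\[
a_1'=a_1,\qquad E(F')\le\theta^\alpha\eps,\qquad |a'-a|+|A'-A|\le M\eps .
\]
\end{lemma}

\begin{proof}
The constants $C,C_1,C_2$ below depend neither on the frame nor on $\theta$. We choose $\theta$ in Step 5. Suppose the statement fails for each $M=n$, with a frame $F_n$. Then $\eps=\eps_n\to0$ and $r_n^\alpha=o(\eps)$. We mostly suppress $n$, write $\gamma$ for $\gamma_{F_n}$ and $f_j$ for its marginal densities, and pass to subsequences freely. Thus $Q\to Q_\infty$. Also $f_j=\kappa_j+o(\eps)$ uniformly on $B_2$, with constants $\kappa_j$ that converge to positive limits.

\textbf{Step 1: Bounds on the potentials.}
Expand $c$ to second order at $a$ and absorb the terms that depend on one variable into the potentials. The rescaled gap $G(z)=r^{-2}g(x)$ becomes
\[
G(z)=\tfrac12\langle Qz,z\rangle+R(z)-\sum_jv_j(z_j).
\]
Here the $v_j$ are uniformly semiconcave and $|\nabla R|\le Cr=o(\eps)$ on $B_2^m$. Substituting $z=\one z_1+h$ gives
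\begin{equation}\label{eq:gap}
G(z)=\tfrac12\langle Qh,h\rangle+\sum_j\langle S_jz_1,h_j\rangle+R(z)-\sum_jv_j(z_j).
\end{equation}
Since $G$ is minimal on $\supp\gamma$, for $\gamma$-almost every $z$ with $|z_1|<1$ we have
\begin{equation}\label{eq:foc}
\nabla v_j(z_j)=(Qh)_j+S_jz_1+\nabla_jR(z),\qquad j=1,\dots,m.
\end{equation}
By localization, $|z_j|<\frac9{10}$ implies $|z_1|<1$. Integrating \eqref{eq:foc} therefore shows that the vector field $\xi\mapsto\nabla v_j(\xi)-S_j\xi$ has norm at most $C\eps$ in $L^2(B_{9/10})$. The antisymmetric part of its distributional derivative is the constant $-S_j$. Testing against a fixed bump function gives $|S_j|\le C\eps$. Consequently $\|\nabla v_j\|_{L^2(B_{9/10})}\le C\eps$.

Let $\bar v_j$ be the mean of $v_j$ on $B_{9/10}$. By Rellich's theorem we may assume
\[
w_j^n:=(v_j-\bar v_j)/\eps\to w_j\quad\text{weakly in }H^1(B_{9/10})\text{ and strongly in }L^2,\qquad S_j/\eps\to\hat S_j .
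\]
By (F3), $\nabla v_j\to0$ in $L^\infty(B_{4/5})$. Now \eqref{eq:foc} and the positivity of $Q$ on $V$ give
\begin{equation}\label{eq:sup}
\sup\{|h|:z\in\supp\gamma,\ |z_1|<\tfrac34\}\to0 .
\end{equation}

\textbf{Step 2: The limit equation.}
Let $\zeta^n(z_1)$ be the conditional mean of $h/\eps$ given $z_1$. By Jensen's inequality, $\|\zeta^n\|_{L^2(B_1)}\le C$. Let $\zeta:B_1\to V$ be a weak limit. For $\psi\in C_c^\infty(B_{9/10})$,
\[
\int\psi\,(f_j-f_1)=\int\big(\psi(z_j)-\psi(z_1)\big)\,d\gamma=\eps\int\langle\nabla\psi,\zeta_j^n\rangle f_1+O(\eps^2).
\]
Taking $\int\psi=1$ shows that $\kappa_j-\kappa_1=O(\eps)$. We may thus assume $\kappa_j=\kappa_1(1+\eps b_j)+o(\eps)$ with fixed constants $b_j$, and then
\begin{equation}\label{eq:div}
\dv\zeta_j=-b_j\quad\text{in }B_{9/10}.
\end{equation}
Next multiply \eqref{eq:foc} by $\psi(z_j)/\eps$ and integrate. On the right, replacing $\psi(z_j)$ by $\psi(z_1)$ costs $O(\eps)$. In the limit,
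\[
\nabla w_j(\xi)=(Q_\infty\zeta(\xi))_j+\hat S_j\xi\quad\text{in }B_{9/10}.
\]
Hence $\mathsf A_{Q_\infty}D\zeta$ is constant, and $\dv(\mathsf A_{Q_\infty}^\top\mathsf A_{Q_\infty}D\zeta)=0$. By Lemma~\ref{lem:ell} and (F5), $\zeta$ and the $w_j$ are smooth in $B_{9/10}$, and
\begin{equation}\label{eq:c2}
\|\zeta\|_{C^2(B_{3/4})}\le C_1 .
\end{equation}

\textbf{Step 3: Comparison through the dual inequality.}
Let $\tilde\gamma$ be the image of $f_1\,d\xi$ on $B_{3/4}$ under $\xi\mapsto\one\xi+\eps\zeta(\xi)$. Its first marginal agrees with that of $\gamma$ on $B_{3/4}$. For large $n$ its marginals have uniformly bounded densities $\tilde f_j$. By change of variables and \eqref{eq:div},
\begin{equation}\label{eq:marg}
\tilde f_j=\kappa_1(1+\eps b_j)+o(\eps)=f_j+o(\eps)\quad\text{uniformly on }B_{2/3}.
\end{equation}
Fix a nonnegative $\eta\in C_c^\infty(B_{2/3})$ equal to $1$ on $B_{1/2}$. Since $G\ge0$, with equality on $\supp\gamma$,
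\begin{equation}\label{eq:compare}
\int\eta(z_1)\,G(z)\,d(\tilde\gamma-\gamma)\ge0 .
\end{equation}
We claim that every term of \eqref{eq:gap} except the first contributes $o(\eps^2)$ to this integral. Note that functions of $z_1$ alone, including the constants $\bar v_j$, contribute zero.

The term with $S_j$ contributes $\eps\int\eta\,\langle S_j\xi,\zeta_j-\zeta_j^n\rangle f_1\,d\xi$, which is $o(\eps^2)$ by weak convergence. The term $R$ contributes $o(\eps^2)$ because $|R(z)-R(\one z_1)|\le o(\eps)|h|$. For $v_j=\bar v_j+\eps w_j^n$, write
\[
\eta(z_1)w_j^n(z_j)=\eta(z_j)w_j^n(z_j)+\big(\eta(z_1)-\eta(z_j)\big)w_j^n(z_j).
\]
By \eqref{eq:marg}, the first summand has integral $o(\eps)$ against $\tilde\gamma-\gamma$. Under either measure, the second summand vanishes unless $z_1,z_j\in B_{3/4}$. Replacing $w_j^n$ by $w_j$ in it costs at most $C\eps\|w_j^n-w_j\|_{L^2}=o(\eps)$, by Cauchy--Schwarz. It then equals $-w_j(z_1)\langle\nabla\eta(z_1),h_j\rangle+O(|h|^2)$, whose integral is
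\[
-\eps\int w_j\,\langle\nabla\eta,\zeta_j-\zeta_j^n\rangle f_1+O(\eps^2)=o(\eps).
\]
This proves the claim.

\textbf{Step 4: Strong convergence.}
Inequality \eqref{eq:compare} now reads
\[
\int\eta(z_1)\langle Qh,h\rangle\,d\gamma\le\eps^2\int\eta\,\langle Q\zeta,\zeta\rangle f_1+o(\eps^2).
\]
Weak convergence also gives $\int\eta(z_1)\langle Qh,\zeta(z_1)\rangle\,d\gamma=\eps\int\eta\,\langle Q\zeta,\zeta\rangle f_1+o(\eps)$. Expanding the square and using the positivity of $Q$ on $V$, we obtain
\begin{equation}\label{eq:strong}
\int_{\{|z_1|<1/2\}}|h-\eps\zeta(z_1)|^2\,d\gamma=o(\eps^2).
\end{equation}

\textbf{Step 5: The new frame.}
Set $a_j'=a_j+r\eps A_j\zeta_j(0)$ and $A_j'=A_j(I+\eps D\zeta_j(0))$. Then $a_1'=a_1$, $A_1'=I$ and $|a'-a|+|A'-A|\le C\eps$. The new displacement $h'$ satisfies
\[
\theta\,\big(I+\eps D\zeta_j(0)\big)h_j'=h_j-\eps\big(\zeta_j(0)+D\zeta_j(0)z_1\big).
\]
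By \eqref{eq:c2} and \eqref{eq:strong}, $E(F')\le C_2\theta\eps+o(\eps)$. Choose $\theta\le\frac14$ with $2C_2\theta\le\theta^\alpha$.

Finally, let a point of the support have $\min_j|z_j'|<1$. For large $n$ it has $\min_j|z_j|<\frac12$, and hence $|z_1|<\frac34$. By \eqref{eq:sup}, $|h'|\to0$ uniformly over such points. So for large $n$ the frame $F'$ has all the required properties, a contradiction.
\end{proof}

\subsection{The Local Regularity Theorem}

\begin{theorem}[Regularity at Nondegenerate Contact Points]\label{thm:local}
Near a nondegenerate contact point, $\Gamma$ is the image of a $C^{k+1,\alpha}$ map $T(x_1)=(x_1,T_2(x_1),\dots,T_m(x_1))$, and each $T_j$ is a local diffeomorphism.
\end{theorem}

\begin{proof}
For small $r$ and $p\in B_r$, let $F_0$ be the frame with $a=\one p$, $A_j=I$ and radius $r$. By \eqref{eq:tangent}, it is localized, and $\eps_0=\max\{E(F_0),Mr^\alpha\}$ tends to $0$ with $r$, uniformly in $p$. Iterating Lemma~\ref{lem:decay} gives localized frames $F_l$ of radius $\theta^lr$, with $a_1=p$ and
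\[
\max\{E(F_l),M(\theta^lr)^\alpha\}\le\theta^{l\alpha}\eps_0 .
\]
The total change in $(a,A)$ is at most $M\eps_0/(1-\theta^\alpha)$. So all these frames are admissible once $r$ is fixed small enough.

By localization, the fiber of $\Gamma$ over $x_1=p$ has diameter at most $C\theta^lr$ for every $l$. It is therefore a single point $T(p)$. The excess bounds are the hypothesis of (F6), so $T\in C^{1,\alpha}$ near $0$. By \eqref{eq:tangent}, $DT_j(0)=I$. The Schauder argument that upgrades $C^{1,\alpha}$ to $C^{k+1,\alpha}$ is in Appendix~\ref{app:higher}.
\end{proof}

\section{Vanishing Cohomology and Partial Regularity}

\begin{theorem}[Partial Regularity on Latent Forests]\label{thm:forest}
Suppose Assumption~\ref{ass} holds and $H^1(\G_\Lat;\R)=0$. Then the equilibrium is unique and partially regular. In particular, all latent laws are absolutely continuous.
\end{theorem}

\begin{proof}
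\textbf{Step 1: Reduction to a tree.}
Replace each clamped node by one copy for each incident edge. The graph falls into trees, each containing a clamped node, and all clamped nodes are now leaves. The energy is a sum over these trees, so we consider one of them. Write its configurations as $z=(x,y)$, where $x=(x_1,\dots,x_m)$ are the clamped coordinates and $y$ the latent ones. If $m=1$, the minimum is zero and all couplings are given by the mechanisms. Assume $m\ge2$.

Let $L(z)=\sum_{u\to v}c_{uv}(z_u,z_v)$. Couplings along the edges of a tree can be glued. Hence equilibria and their counterfactual couplings are exactly the marginals of the minimizers $\gamma$ of $\int L\,d\gamma$ with the clamped marginals prescribed. Apply (F1) to $\min_yL(x,y)$. We obtain potentials $u_i$, semiconcave by (F2), such that
\[
\mathbf g(z)=L(z)-\sum_iu_i(x_i)\ge0 .
\]
Every minimizer is supported on the compact set $\{\mathbf g=0\}$.

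\textbf{Step 2: One coordinate determines the others.}
Let $\mathbf g(z)=\mathbf g(z')=0$ and $z_v=z_v'$. Suppose that $v$ is latent, or that $v$ is clamped and $u_v$ is differentiable at $z_v$. We claim that $z=z'$.

Let $w$ be a neighbor of $v$. Exchange the coordinates of $z$ and $z'$ on the branch at $v$ that contains $w$. This preserves the sum of the two values of $\mathbf g$, so both new points are zeros of $\mathbf g$. Let $z''$ be the one that agrees with $z$ off this branch.

At a zero of $\mathbf g$, vary only the coordinate at $v$. The incident edge costs are semiconcave, and their sum is touched from below by a function differentiable at $z_v$. So each of them is differentiable there. Their gradients sum to $0$ if $v$ is latent, and to $\nabla u_v(z_v)$ otherwise. Comparing $z$ with $z''$ shows that the cost of the edge between $v$ and $w$ has the same gradient at both. By (F2) and the invertibility of the mechanism, $z_w=z_w'$. All interior nodes are latent, so the argument propagates through the tree.

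Since $u_1$ is differentiable $\mu_1$-almost everywhere, $\gamma$ is unique. This proves the uniqueness assertions.

\textbf{Step 3: Almost every point is nondegenerate.}
For $\gamma$-almost every $\bar z=(\bar x,\bar y)\in\supp\gamma$, each $\bar x_i$ lies in $\Omega_i$ and $u_i$ has a second-order expansion there. Fix such a point. Step 2 and compactness give
\begin{equation}\label{eq:iso}
z^n\in\supp\gamma,\quad z_v^n\to\bar z_v\text{ for some node }v\quad\Longrightarrow\quad z^n\to\bar z .
\end{equation}
In any one variable, the second difference quotients of $\mathbf g$ at $\bar z$ are nonnegative, and those of each of its terms are bounded above. Those of each edge cost are therefore also bounded below. By (F2), no edge is at the cut locus. So $L$ is smooth near $\bar z$, and $\mathbf g$ has a Hessian $\mathbf Q\ge0$ at $\bar z$. For $v\ne w$, the block $\mathbf Q_{vw}$ is invertible if $v,w$ are adjacent and zero otherwise.

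Suppose $\xi\in\ker\mathbf Q$ and $\xi_v=0$. Split $\xi$ into its restrictions $\xi^{(w)}$ to the branches at $v$, indexed by the neighbors $w$. Then
\[
0=\langle\mathbf Q\xi,\xi\rangle=\sum_w\langle\mathbf Q\xi^{(w)},\xi^{(w)}\rangle ,
\]
so each $\xi^{(w)}$ lies in $\ker\mathbf Q$. Row $v$ gives $\mathbf Q_{vw}\xi_w=0$, and hence $\xi_w=0$. Repeating the argument gives $\xi=0$. Thus no nonzero vector of $\ker\mathbf Q$ vanishes at any node.

In particular, $D^2_{yy}L(\bar z)$ is positive definite. Near $\bar z$, the equation $\nabla_yL=0$ therefore defines a smooth graph $y=Y(x)$, which contains the nearby points of $\supp\gamma$. Put $c(x)=L(x,Y(x))$. The Hessian of $c-\sum_iu_i$ at $\bar x$ is the restriction of $\mathbf Q$ to the tangent space of this graph. So $\bar x$ satisfies (H1)--(H3) for the law of $x$ under $\gamma$, and \eqref{eq:iso} gives (H4).

\textbf{Step 4: The regular set.}
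By Theorem~\ref{thm:local}, near $\bar z$ the set $\supp\gamma$ is parametrized by the $C^{k+1,\alpha}$ map $Z=(T,Y\circ T)$. Since $\mathbf g\circ Z=0$, the range of $DZ(\bar x_1)$ lies in $\ker\mathbf Q$. By Step 3, every component $Z_v$ is a local diffeomorphism at $\bar x_1$. By \eqref{eq:iso}, there is an open neighborhood $W\subset\Omega_1$ of $\bar x_1$ on which each $Z_v$ is a diffeomorphism and
\[
\{z\in\supp\gamma:z_v\in Z_v(W)\}=Z(W)\qquad\text{for every }v.
\]
Let $\mathcal R$ be the union of these patches $Z(W)$. It has full $\gamma$-measure. Each coordinate projection is injective on $\mathcal R$ and is a local diffeomorphism, so it maps $\mathcal R$ diffeomorphically onto an open set $U_v$ with $\mu_v(U_v)=1$. The resulting maps $U_u\to U_v$ induce the counterfactual couplings. The densities are obtained from that of $\mu_1$ by change of variables, so they are positive and $C^{k,\alpha}_{\rm loc}$.
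\end{proof}

A star with identity mechanisms gives barycenters on closed manifolds. The Euclidean version needs no compactness.

\begin{corollary}[Partial Regularity of Wasserstein Barycenters]\label{cor:bary}
In the setting of {\rm(F4)}, suppose each $\mu_i$ is concentrated on an open set $\Omega_i$ where it has a positive $C^{k,\alpha}_{\rm loc}$ density. Then there are open sets $U_i\subset\Omega_i$ and $U\subset\R^d$, with $|\Omega_i\setminus U_i|=0$ and $\bar\mu(U)=1$, such that the optimal map from $\mu_i$ to $\bar\mu$ is a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism $U_i\to U$. The barycenter has a positive $C^{k,\alpha}_{\rm loc}$ density on $U$.
\end{corollary}

\begin{proof}
Glue the optimal couplings over $\bar\mu$ to obtain $\gamma$. Take $L=\frac12\sum_i\lambda_i|x_i-y|^2$ and $u_i=\lambda_i(\frac12|\cdot|^2-\phi_i^*)$, which is finite and semiconcave on $\Omega_i$. Then
\begin{equation}\label{eq:fenchel}
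\mathbf g(x,y)=\sum_i\lambda_i\big(\phi_i^*(x_i)+\phi_i(y)-\langle x_i,y\rangle\big)+\mathsf s(y)
\end{equation}
is nonnegative and vanishes on $\supp\gamma$. Steps 2--4 used compactness only to extract convergent subsequences in \eqref{eq:iso}. Here $y\in\partial\phi_i^*(x_i)$ and $x_j\in\partial\phi_j(y)$ on $\supp\gamma$. Subdifferentials are locally bounded in the interior of the domain, so the sequences in \eqref{eq:iso} are bounded.
\end{proof}

\textbf{Consequence for Multi-Marginal Transport.} The Gangbo--\'Swi\k{e}ch maps from $\mu_1$ to $\mu_j$ are the compositions $U_1\to U\to U_j$ \cite{AC}. They too are diffeomorphisms outside closed null sets.

\section{Geometric Tearing without Cohomology}

We now show that the singular sets can be nonempty under hypotheses that guarantee full regularity for two marginals.

\begin{theorem}[Tearing of Barycenters]\label{thm:tear}
Let $d\ge2$ and $m\ge3$, and fix positive weights $\lambda_1,\dots,\lambda_m$ summing to $1$. Consider the following classes of laws $\mu_1,\dots,\mu_m$:
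\begin{enumerate}
\item[(a)] positive real-analytic densities on the flat torus $\T^d$, or on $\R^d$ with finite second moments;
\item[(b)] smooth positive densities on a common closed ball of $\R^d$;
\item[(c)] when $d\ge4$ and $m\ge12$, smooth densities $e^{-V_i}$ on $\R^d$ with $C^{-1}I\le D^2V_i\le CI$ for some $C$.
\end{enumerate}
Each class contains a nonempty relatively $\W$-open set of tuples for which none of the $m$ optimal maps onto the barycenter has a version that is continuous in the interior of $\supp\mu_i$. In (a) and (c) the barycenter vanishes on an open ball, although all the data have full support.
\end{theorem}

\begin{proof}
\textbf{Step 1: A singular model.}
For (a) and (b), let $d_0=2$ and $m_0=3$, and take unit vectors $n_1,n_2,n_3\in\R^2$ at mutual angles $120^\circ$. For (c), let $d_0=4$ and $m_0=12$, and take the vectors $(e_a\pm e_b)/\sqrt2$ with $1\le a<b\le4$. Regard $\R^{d_0}$ as a subspace of $\R^d$. Direct expansion gives, for $y\in\R^{d_0}$,
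\[
\frac1{m_0}\sum_{i\le m_0}\langle y,n_i\rangle^2=\frac{|y|^2}{d_0},\qquad
\frac1{m_0}\sum_{i\le m_0}\langle y,n_i\rangle^4=\frac{3|y|^4}{d_0(d_0+2)} .
\]
Put
\[
\psi(t)=\frac{d_0}2t^2+s\Big(2d_0t^2-\frac{d_0(d_0+2)}3t^4\Big).
\]
Fix $s>0$ so small that $\psi''>0$ on $[-2d_0,2d_0]$ and $|\psi'|\le2d_0$ on $[-1,1]$. Let $\psi_i=\psi/(m_0\lambda_i)$ for $i\le m_0$. For $i>m_0$, let $\psi_i=0$ and $n_i=n_1$. Then
\begin{equation}\label{eq:design}
\sum_i\lambda_i\psi_i(\langle y,n_i\rangle)=\tfrac12|y|^2+s-s(1-|y|^2)^2,\qquad y\in\R^{d_0}.
\end{equation}
Let $\gamma^0$ be the law of $(x,y)$, where $y$ is uniform on the unit sphere $\mathbb S$ of $\R^{d_0}$ and $x_i=\psi_i'(\langle y,n_i\rangle)n_i$. Let $\mu_i^0$ be the law of $x_i$.

The plan $\gamma^0$ minimizes the integral of $L=\frac12\sum_i\lambda_i|x_i-y|^2$ among plans with these $x_i$-marginals. Indeed, a competitor may be assumed to satisfy $y=\sum_i\lambda_ix_i$, so that $y\in\R^{d_0}$ and $|y|\le2d_0$. Write $x_i=\psi_i'(t_i)n_i$ with $|t_i|\le1$. Convexity gives
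\[
\tfrac12|x_i-y|^2\ge\Big[\tfrac12|x_i|^2+\psi_i(t_i)-t_i\psi_i'(t_i)\Big]+\tfrac12|y|^2-\psi_i(\langle y,n_i\rangle).
\]
The bracket depends only on $x_i$. By \eqref{eq:design}, $L$ is at least the weighted sum of the brackets minus $s$. Equality holds under $\gamma^0$.

\textbf{Step 2: Limits of potentials.}
Let $\mu_i^n\to\mu_i^0$ in $\W$, where the $\mu_i^n$ are absolutely continuous laws on $\R^d$. Let $\phi_i^n$ be the potentials of (F4) and $\gamma^n$ the glued optimal plans. Along a subsequence, $\gamma^n$ converges weakly to a compactly supported plan $\gamma^\infty$ with $x_i$-marginals $\mu_i^0$.

Choose a bounded sequence $(x^n,y^n)\in\supp\gamma^n$. Add constants with weighted sum zero so that $\phi_i^n(y^n)=\frac12|y^n|^2$. The subgradients $x_i^n$ bound $\phi_i^n$ from below, and \eqref{eq:slack} then bounds it from above, locally uniformly. Along a further subsequence, $\phi_i^n\to\phi_i$ locally uniformly.

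Define $\mathsf s\ge0$ and $\mathbf g\ge0$ from the $\phi_i$ by \eqref{eq:slack} and \eqref{eq:fenchel}. Then $\mathbf g=0$ on $\supp\gamma^\infty$. In particular, $\phi_i^*$ is $\mu_i^0$-integrable. Since $\mathbf g-L$ is a sum of functions of the individual $x_i$, Step 1 gives $\int\mathbf g\,d\gamma^0\le\int\mathbf g\,d\gamma^\infty=0$. Hence
\[
\mathsf s(y)=0\quad\text{and}\quad\psi_i'(\langle y,n_i\rangle)n_i\in\partial\phi_i(y)\qquad\text{for every }y\in\mathbb S .
\]

\textbf{Step 3: The hole.}
Integrating along curves in $\mathbb S$ shows that $\phi_i(y)=\psi_i(\langle y,n_i\rangle)+c_i$ on $\mathbb S$, for constants $c_i$. By \eqref{eq:design}, $\sum_i\lambda_ic_i=-s$. Take $y\in\mathbb S$ orthogonal to $n_i$. Then $0\in\partial\phi_i(\pm y)$, so both $y$ and $-y$ minimize $\phi_i$. So does their midpoint, and $\phi_i(0)=c_i$. Therefore
\[
\mathsf s(0)=s>0 .
\]
This holds for every subsequential limit. It follows that there are $\delta,R>0$ and a $\W$-neighborhood of $(\mu_i^0)$ in which every absolutely continuous tuple has $\mathsf s>0$ on $B_\delta$ and $\partial\phi_i(0)\subset B_R$ for all $i$. Its barycenter gives no mass to $B_\delta$.

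\textbf{Step 4: Discontinuity.}
Take such a tuple with densities positive on $B_{2R}$, and let $x\in\partial\phi_i(0)$. Then $0\in\partial\phi_i^*(x)$. If $\nabla\phi_i^*$ had a version continuous at $x$, then $\partial\phi_i^*(x)$ would be the single point $0$. A neighborhood of $x$ would be mapped into $B_\delta$, which is impossible.

Convolving the $\mu_i^0$ with a narrow Gaussian gives examples for (a) on $\R^d$. Restricting these to a large ball and normalizing gives (b). For $d_0=4$ and small $s$, the convolutions belong to class (c); see Appendix~\ref{app:logconcave}.

\textbf{Step 5: The torus.}
By scaling, we may take the side of the torus as large as we like. Let $u_i$ be the periodic potentials from Theorem~\ref{thm:forest}, with edge weights $\lambda_i$, and put
\[
\phi_i(y)=\sup_{x\in\R^d}\big\{\langle x,y\rangle-\tfrac12|x|^2+u_i(x)/\lambda_i\big\}.
\]
Lift $x_1$ to the centered fundamental cube, lift $y$ nearest to $x_1$, and lift each $x_j$ nearest to $y$. The nearest lifts are unique on the support of the plan, because the edge costs are differentiable in $y$ there. The function \eqref{eq:fenchel} is nonnegative and vanishes on the lifted plan, and $\mathsf s\ge0$.

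On the support, $y$ minimizes $\sum_i\lambda_i\dist^2(x_i,\cdot)$. In a limit of lifted plans, all $|x_i-y|$ are therefore bounded independently of the side length. If the side is large, the limit has the marginals $\mu_i^0$ in $\R^d$. Steps 2--4 now apply to the lifts, and periodized Gaussian convolutions give the examples.
\end{proof}

\section{Latent Cycles and Dense Tearing}

\begin{theorem}[Cantor Equilibria]\label{thm:cycle}
Suppose $H^1(\G_\Lat;\R)\ne0$, and fix any positive weights. Let all state spaces be $\T=\R/\mathbb Z$. For small $\delta>0$, clamp every node of $\Obs$ to the uniform law on the arc $(\delta/2,1-\delta/2)$. Then there are rotations $\Phi_{uv}$ for which the equilibrium is unique and the following holds on some component of $\G_\Lat$. Each of its laws is supported on a Cantor set, and each counterfactual map into it from a clamped node has a dense set of jumps.
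\end{theorem}

\begin{proof}
\textbf{Step 1: Quantile coordinates.}
A law on $\T$ is the image of Lebesgue measure on $[0,1)$ under a nondecreasing map $q(t)=t+p(t)$, taken modulo $1$, with $p$ periodic. After a shift of $t$, the function $p$ has mean zero. The clamped laws have $p=\delta\mathsf p$, where $\mathsf p(t)=\frac12-(t-\lfloor t\rfloor)$. By \cite{DSS},
\[
\W^2(\mu,\nu)=\min_{\sigma\in\R}\int_0^1|q_\mu(t)-q_\nu(t+\sigma)|^2\,dt .
\]
If $\Phi_{uv}$ is the rotation by $\tau_{uv}$, it follows that
\begin{equation}\label{eq:quantile}
2\mathcal E=\min_{\sigma}\sum_{u\to v}\omega_{uv}\Big[(\tau_{uv}-\sigma_{uv})^2+\|p_u-p_v(\cdot+\sigma_{uv})\|^2_{L^2(\T)}\Big].
\end{equation}

\textbf{Step 2: Minimizing over the laws.}
Fix $\sigma$. Put $\sigma_{vu}=-\sigma_{uv}$, $\omega_{vu}=\omega_{uv}$ and $\omega_v=\sum_w\omega_{vw}$. The weighted sum of the norms in \eqref{eq:quantile} is strictly convex in the latent $p_v\in L^2(\T)$. Its minimizer is characterized by
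\[
\omega_vp_v=\sum_w\omega_{vw}\,p_w(\cdot+\sigma_{vw}),\qquad v\in\Lat .
\]
Run the random walk with transition probabilities $\omega_{vw}/\omega_v$ until the first positive time at which it is in $\Obs$. Let $\Sigma$ be the sum of $\sigma$ along its steps. The minimizer is
\begin{equation}\label{eq:walk}
p_v(t)=\delta\,\mathbb E_v\big[\mathsf p(t+\Sigma)\big],\qquad v\in\Lat .
\end{equation}
The map $q_v(t)=t+p_v(t)$ is an average of maps with slope $1-\delta$ and upward jumps. So it is strictly increasing and represents a law. It jumps at $t$ whenever $\mathbb P_v(t+\Sigma\in\mathbb Z)>0$.

Summation by parts gives the minimum value
\[
J(\sigma)=\sum_{o\in\Obs}\sum_w\omega_{ow}\langle p_o,p_o-p_w(\cdot+\sigma_{ow})\rangle
=\delta^2\sum_{o\in\Obs}\omega_o\big(K(0)-\mathbb E_o[K(\Sigma)]\big).
\]
Here $K(t)=\langle\mathsf p,\mathsf p(\cdot+t)\rangle$ is periodic and equals $\frac1{12}-\frac12t(1-t)$ on $[0,1]$.

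\textbf{Step 3: Prescribing the shifts.}
The function $\frac12t^2-K(t)$ is convex on $\R$. The variable $\Sigma$ is linear in $\sigma$, and $\mathbb E_o[\Sigma^2]\le C|\sigma|^2$ because the length of the walk has exponential tails. For small $\delta$, the function
\[
\Psi(\sigma)=\sum_{u\to v}\omega_{uv}\sigma_{uv}^2+J(\sigma)
\]
is therefore strictly convex. Choose $\sigma^*$ whose sum $\vartheta$ around some latent cycle is irrational. Choose $\tau$ so that $(2\omega_{uv}\tau_{uv})\in\partial\Psi(\sigma^*)$. Then the unique joint minimizer in \eqref{eq:quantile} consists of $\sigma^*$ and the functions \eqref{eq:walk}.

\textbf{Step 4: Dense gaps.}
Let $v$ lie in the component of $\G_\Lat$ that contains this cycle. For every $N\ge0$, the walk from $v$ has positive probability of reaching the cycle along a fixed path, going around it $N$ times, and leaving for $\Obs$ along another fixed path. So $\Sigma$ has atoms at $\Sigma_0+N\vartheta$ for some $\Sigma_0$ and all $N$. These are dense modulo $1$. Thus $q_v$ is strictly increasing with dense jumps, and $\supp\mu_v$ is perfect and nowhere dense. The counterfactual map from an adjacent clamped node is $q_o(t)\mapsto q_v(t+\sigma^*_{ov})$, which has dense jumps.
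\end{proof}

\begin{corollary}[The Cohomological Criterion]
Fix $\G$, $\Obs$, the weights and $d\ge1$. Equilibria are partially regular for all state spaces, mechanisms and data satisfying Assumption~\ref{ass} if and only if $H^1(\G_\Lat;\R)=0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:forest} gives one direction. For the other, multiply the data of Theorem~\ref{thm:cycle} by Lebesgue measure on $\T^{d-1}$, and let the mechanisms rotate the first coordinate. Projection to that coordinate does not increase the energy, and product laws attain the one-dimensional minimum. So every equilibrium projects to the Cantor equilibrium. Some latent law then has nowhere dense support, and it cannot have a positive density on a nonempty open set.
\end{proof}

\section{Conclusion and Future Work}

Two separate effects govern the singularities of the unregularized equilibrium. Three smooth sources meeting at one node can create a tear, and a latent cycle can copy a tear onto a dense set. Clamping one node on every cycle removes the second effect. The equilibrium is then as regular as the data allow, outside closed null sets.

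\textbf{Future Directions.} We do not estimate the Hausdorff dimension of the singular sets. The clamped laws in Theorem~\ref{thm:cycle} have one gap, which the cycle multiplies; we have not shown that the holes of Theorem~\ref{thm:tear} spread in the same way. Our results also concern equilibria only, and leave open the regularity of the gradient flow of \eqref{eq:energy}.

\appendix

\section{Higher Regularity in Theorem~\ref{thm:local}}\label{app:higher}

We know that $T\in C^{1,\alpha}$ near $0$ and $DT_j(0)=I$. By (H4), the marginal constraints give $\det DT_j=f_1/(f_j\circ T_j)$ near $0$. By (H2), $\nabla u_j=\nabla_jc\circ T\circ T_j^{-1}$ almost everywhere. Hence $u_j\in C^{2,\alpha}$, and the matrix
\[
DT_j^\top\sum_lD^2_{jl}c(T)\,DT_l=DT_j^\top D^2u_j(T_j)\,DT_j
\]
is symmetric. So $\mathcal N(T,DT)=b$, where
\[
\mathcal N(x,P)=\Big(\sk\big(P_j^\top\textstyle\sum_lD^2_{jl}c(x)P_l\big),\ \det P_j\Big)_{j\ge2},\qquad
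b=\Big(0,\ \frac{f_1}{f_j\circ T_j}\Big)_{j\ge2}.
\]
The map $\mathcal N$ is smooth. Differentiate it in $P$ at $(0,DT(0))$, in a direction $Z$ with $Z_1=0$. The matrix $H_j=\sum_lD^2_{jl}c(0)=D^2u_j(0)$ is symmetric, so $\sk(Z_j^\top H_j)=-\sk(H_jZ_j)$. The derivative is therefore $(\sk(Q_0Z)_j,\operatorname{tr}Z_j)_{j\ge2}=\mathsf A_{Q_0}Z$.

Suppose $T\in C^{l,\alpha}$ with $1\le l\le k$. Then $b\in C^{l,\alpha}$. Let $\tau$ be a difference quotient of the $V$-valued map $\xi\mapsto T(\xi)-\one\xi$. It satisfies $\mathsf B\,D\tau=b'$, where $\mathsf B$ and $b'$ are bounded in $C^{l-1,\alpha}$ uniformly in the increment, and $\mathsf B$ is uniformly close to $\mathsf A_{Q_0}$ on a small ball. Thus
\[
\dv\big(\mathsf A_{Q_0}^\top\mathsf B\,D\tau\big)=\dv\big(\mathsf A_{Q_0}^\top b'\big).
\]
By Lemma~\ref{lem:ell}, this system satisfies the Legendre--Hadamard condition. By (F5), the difference quotients are locally bounded in $C^{l,\alpha}$, so $T\in C^{l+1,\alpha}$. Induction gives $T\in C^{k+1,\alpha}$. \qed

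\section{Log-Concavity in Theorem~\ref{thm:tear}(c)}\label{app:logconcave}

For $y$ uniform on the unit sphere of $\R^4$, the variable $t=\langle y,n_i\rangle$ has density proportional to $e^{-W(t)}$, where $W(t)=-\frac12\log(1-t^2)$. Note that $W''\ge\max\{1,|W'|\}$. Up to a constant, the negative log-density of $x=\psi'(t)$ is $W(t(x))+\log\psi''(t(x))$. Since $t'=\frac14+O(s)$ and $t''=O(s)$, its second derivative is
\[
W''\,(t')^2+W'\,t''+O(s)\ge\tfrac1{32}
\]
for small $s$. So each $\mu_i^0$ is either a strongly log-concave law on a segment or a point mass.

The convolution of $\mu_i^0$ with $N(0,\rho^2I)$ is the product of a one-dimensional convolution and a Gaussian in the orthogonal directions. Convolution preserves strong log-concavity \cite{SaW}, which gives the lower bound on $D^2V_i$. Finally, $D^2V_i$ equals $\rho^{-2}I$ minus $\rho^{-4}$ times a conditional covariance matrix, so $D^2V_i\le\rho^{-2}I$. \qed

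\end{document}
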